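# On the synchronization of lossy Kuramoto-type networks with load buses

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the first-order Kuramoto-type model with lossy couplings, a synchronous state is stable if the phase difference across each line is below π/2 minus the loss angle. Load buses are usually removed beforehand by Kron reduction, which can create couplings of negative susceptance to which this criterion does not apply. We ask whether small angles in the physical network still guarantee stability, for constant-admittance loads and fixed oscillator voltage magnitudes. They do if no load bus lies on a cycle, with an angle bound independent of network size, line strengths and gains. For general networks, suppose that the lines at load buses have loss angles in $[\psi_-,\psi_+]$, and that phases vary by at most $\gamma$ over each connected group of load buses and its adjacent oscillators. Then
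$$\psi_++2\gamma+n(\psi_+-\psi_-+2\gamma)<\pi/2$$
implies stability if each group has branching number at most $n$, and a nondegenerate Jacobian if the network has at most $n$ independent cycles. Both thresholds are sharp when $\gamma,\psi_+>0$ and shunts of either sign are allowed. If $2\psi_+-\psi_->\pi/2$, one unloaded junction on one cycle can cause instability at arbitrarily small angles.

## I. Introduction

Kuramoto-type models describe the slow phase dynamics of power networks with droop-controlled inverters [2], [3]. Their lines are lossy, and the loss angle $\psi=\arctan(G/B)$ varies from line to line. For networks with an oscillator at every bus, Ojo, Laib and Lestas [1] prove that the synchronization manifold is asymptotically stable if all line angles are below $\pi/2-\psi_{\max}$. Their condition involves neither the size nor the topology of the network. They treat buses that carry only loads by Kron reduction [4], and they propose coupling inductors as a way of lowering $\psi_{\max}$.

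The condition of [1] then refers to the reduced network, whose loss angles can exceed $\pi/2$. This raises the following question. *If the angles of the physical network are small, is the synchronous state stable, however large the network is?*

The closest results avoid this difficulty by assumption. The stability theorems in [1], [5], [6] and the uniqueness theorem in [7] require positive linearized coupling weights. Load buses are retained in [3], but the lines are lossless. The conditions in [8] allow general devices but a single $G/B$ ratio. Gholami and Sun [9, Lemma 3] show that eliminating a bus preserves the signs of the admittances, under bounds on $B/G$ that they assume for the reduced network as well as the original one.

In this paper, all hypotheses concern the physical network. We prove stability at small angles when no load bus lies on a cycle, although the reduced weights may have both signs. This contains the theorem of [1]. We then show that a single cycle can destroy the guarantee. We also determine how many cycles a given range of loss angles tolerates before small angles cease to ensure a nondegenerate Jacobian. For networks with load buses on cycles, we prove full stability only when the groups of load buses have limited branching.

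Section II sets up the model and Section III states the results. Section IV contains an example and Section V concludes. Proofs are in the appendices.

## II. Preliminaries and Problem Setup

We write $\mathbf j=\sqrt{-1}$, $\bar x$ for the complex conjugate, and $\mathbf 1$ for the vector of ones. Products of vectors are entrywise.

### A. Graph theory

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a finite connected graph, with parallel lines allowed. Its buses are divided into a set $\mathcal O$ of $N\ge2$ *oscillators* and a set $\mathcal Q$ of *load buses*. For complex line weights $c_e$, let
$$(L_cx)_i=\sum_{e=ik}c_e(x_i-x_k).$$

A *feeder* is a connected component of the subgraph induced by $\mathcal Q$, together with all lines that meet it. The oscillators at the ends of these lines are its *terminals*. We use two indices.

- The *loop number* $r$ is the largest number of feeder lines that can be removed together without disconnecting $\mathcal G$. Thus $r\le|\mathcal E|-|\mathcal V|+1$, and $r=0$ exactly when no load bus lies on a cycle.
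- The *branching number* of a feeder is its number of lines, minus its number of load buses, minus one. For a tree with $m$ terminals it equals $m-2$.

### B. Problem setup

Line $e$ has admittance $G_e-\mathbf jB_e$, where $G_e\ge0$ and $B_e>0$. We multiply all admittances by $\mathbf j$ and write
$$y_e=B_e+\mathbf jG_e=|y_e|e^{\mathbf j\psi_e}.$$
The loss angles of the feeder lines lie in $[\psi_-,\psi_+]\subset[0,\pi/2)$. Load bus $k$ has an arbitrary shunt $y_k\in\mathbb C$, and is *unloaded* if $y_k=0$.

Oscillator $l$ has voltage $v_l=V_le^{\mathbf j\delta_l}$ with fixed $V_l>0$, a gain $\kappa_l>0$, and a setpoint $\varpi_l$ that includes any local load. The model is
$$(L_yv)_k+y_kv_k=0,\qquad k\in\mathcal Q,\tag{1}$$
$$\dot\delta_l=\kappa_l(\varpi_l-P_l),\qquad P_l=\operatorname{Im}\big(\bar v_l(L_yv)_l\big),\qquad l\in\mathcal O.\tag{2}$$
Solving (1) for the load voltages is the Kron reduction. It is well defined in all the results below, by Lemma 1. For $\mathcal Q=\emptyset$ we recover the model of [1].

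An *operating point* is a solution $v$ of (1) without zero entries. At such a point, let $J=\partial P/\partial\delta$ be the $N\times N$ Jacobian after reduction, so that $J\mathbf 1=0$. Let $\lambda_l$ be the determinant of $J$ with row and column $l$ deleted. With $K=\operatorname{diag}(\kappa_l)$,
$$\det(sI+KJ)=s\,\det K\sum_l\frac{\lambda_l}{\kappa_l}+O(s^2).\tag{3}$$
If $\lambda\neq0$, then $J$ has rank $N-1$, its adjugate is $\mathbf 1\lambda^\top$, and $\lambda^\top J=0$.

*Remark 1.* An inverter behind a coupling inductor is an oscillator joined by a lossless line to a load bus. Load buses therefore arise even when every site has an inverter.

## III. Main Results

We first specify the notion of stability and the angles that are assumed small.

**Definition 1 (Synchronous state).** An operating point with $|v_l|=V_l$ and oscillator phases $\delta^*$ is *synchronous* if the right-hand sides of (2) have a common value $\Omega$. It is *stable* if the manifold $\{\delta^*+\delta_0\mathbf 1:\delta_0\in\mathbb R\}$ is locally exponentially stable and, for nearby initial phases, $\delta(t)-\Omega t\mathbf 1$ converges to a point of it.

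**Definition 2 (Synchronization set).** For $\gamma\geq0$, the set $\mathcal C(\gamma)$ consists of the operating points such that:

1. in each feeder, the voltage phases of the load buses and terminals lie in an arc of length $\gamma$;
2. on each line $e=lm$ between two oscillators, $|\arg(v_l/v_m)|<\pi/2-\psi_e$.

The argument of [1] rests on $J$ having nonpositive off-diagonal entries. Eliminating an unloaded junction replaces two of its lines $e,f$ by the coupling $y_ey_f/\sum_g y_g$, where the sum is over all its lines. The angle of this coupling can approach $2\psi_+-\psi_-$, and further eliminations can increase it. The sign pattern can thus fail even when all voltages are equal. Our first result does not need it.

**Theorem 1 (No load bus on a cycle).** Suppose that $r=0$ and
$$\gamma\le\tfrac14\left(\tfrac\pi2-\psi_+\right),\qquad \tan(\psi_++2\gamma)-\tan\psi_+<\pi.\tag{4}$$
Then every synchronous state in $\mathcal C(\gamma)$ is stable, whatever the gains.

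See Appendix A for the proof.

*Remark 2.* Since $\tan(\pi/4+\psi/2)-\tan\psi=\sec\psi$, the second inequality in (4) follows from the first when $\tan\psi_+\le2.97$. For any $\psi_+<\pi/2$, both hold for small $\gamma>0$. If $\mathcal Q=\emptyset$, taking $\gamma=0$ gives [1, Theorem 1]. The theorem also covers radial networks with arbitrary coupling inductors.

To treat general topologies, define for integers $n\ge0$
$$\Theta_n(\gamma)=\psi_++2\gamma+n(\psi_+-\psi_-+2\gamma).$$

**Theorem 2 (General topologies).** Suppose that $\Theta_n(\gamma)<\pi/2$, and let $v\in\mathcal C(\gamma)$.

(a) If every feeder has branching number at most $n$, then all $\lambda_l$ are positive, and $v$ is stable if it is synchronous.

(b) If $r\le n$, then all $\lambda_l$ are positive. Consequently, for all gains, zero is a simple eigenvalue of $KJ$ and the product of the other eigenvalues is positive.

Appendix B contains the proof. Part (b) allows feeders of any size, and it excludes saddle-node bifurcations in $\mathcal C(\gamma)$. The next theorem shows that the threshold in both parts is exact.

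**Theorem 3 (Sharpness).** Suppose that $\gamma>0$, $\psi_+>0$ and $\Theta_n(\gamma)>\pi/2$. Then there is a network with the following properties.

1. It has at most $n$ independent cycles and a single feeder, of branching number at most $n$.
2. All loss angles belong to $\{\psi_-,\psi_+\}$, and all gains equal one.
3. It has an equilibrium in $\mathcal C(\gamma)$ at which all voltage magnitudes equal one and all phases lie in $[0,\gamma]$.
4. At this equilibrium $\sum_l\lambda_l<0$, and the linearization has a positive real eigenvalue.

The shunts in this network may generate power. If $\Theta_n(0)>\pi/2$, it can be chosen with at most $n$ load buses, all unloaded.

The construction is given in Appendix C.

*Remark 3.* Taking $n=0$ shows that, with arbitrary shunts, the constant $1/4$ in (4) cannot be raised above $1/2$.

*Remark 4.* At small angles, each cycle uses up $\psi_+-\psi_-$ of the margin $\pi/2-\psi_+$. For example, let $G/B$ range over $[0.5,1]$. Then Theorem 2(b) holds for two cycles and $\gamma\le1.3^\circ$, while three cycles permit instability at arbitrarily small angles. Whenever $\psi_-<\psi_+$, no positive angle bound guarantees stability on all topologies.

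We also obtain a uniqueness statement, proved in Appendix D.

**Proposition 1.** Suppose that $\Theta_n(\gamma)<\pi/2$, that the network satisfies the hypothesis of Theorem 2(a) or 2(b), and that $\gamma<\pi/2-\psi_e$ on all lines. Then, up to rotation, at most one synchronous state has all its bus phases in an arc of length $\gamma$.

## IV. Numerical Example

Join oscillators $a,b,z$ to an unloaded bus $q$, with
$$y_{qb}=y_{qz}=1+3\mathbf j,\qquad y_{qa}=10.$$
This is a three-site line whose middle inverter has a coupling inductor, and $\psi_+\approx71.6^\circ$. Kron reduction gives
$$y_{ab}=y_{az}=\frac{5+5\mathbf j}3,\qquad y_{bz}=\frac{-1+2\mathbf j}3.$$
The inductor has raised the largest loss angle to about $116.6^\circ$, so [1] certifies no state. Theorem 1 certifies every synchronous state with phase spread at most $4.5^\circ$.

Now set these four voltages to one, and close a cycle by a path of eight lines from $b$ to $a$ through seven new oscillators. Give the path unit magnitudes and phases $0,t,0,t,\dots,0$, where $\tan t=1/9$. Starting from $b$, let $y_e\cos t$ alternate between $52.5(1+3\mathbf j)$ and $52.5$. Choose $\varpi=P$, so that this is an equilibrium.

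Multiplying the rows of the path's Jacobian by $1,\frac12,\frac12,\frac14,\frac14,\dots,\frac1{16},\frac1{16}$ gives a symmetric Laplacian with end-to-end resistance $15(1/35+1/26.25)=1$. The Schur complement of $J$ onto $(a,b,z)$ is therefore
$$\frac13\begin{pmatrix}58&-53&-5\\-8&7&1\\-5&1&4\end{pmatrix}.$$
Its leading $2\times2$ minor is $-2$, and the eliminated block has positive determinant. Hence $\lambda_z<0$. By (3), the equilibrium is unstable when $\kappa_z$ is sufficiently small relative to the other gains.

All phases here lie within $6.4^\circ$ of each other, whereas $90^\circ-\psi_+\approx18.4^\circ$. The line $qa$ carries no current. Opening it leaves the equilibrium unchanged and, by Theorem 1, makes it stable for all gains.

## V. Conclusion

For the lossy first-order model with constant-admittance loads, a size-independent angle criterion for stability holds when no load bus lies on a cycle. It can fail with a single unloaded junction on a cycle. Allowing arbitrary shunts, $\Theta_n(\gamma)=\pi/2$ is the exact threshold for stability under a bound on branching, and for positivity of the minors $\lambda_l$ under a bound on the loop number. We have not determined whether the hypotheses of Theorem 2(b) also exclude eigenvalues crossing the imaginary axis away from zero.

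## Appendix A: Proof of Theorem 1

We first fix notation for all the appendices. At an operating point, put
$$c_e=y_ev_iv_k\quad(e=ik),\qquad u_l=\bar v_l/v_l,\qquad \chi=\psi_++2\gamma,\qquad w=\chi-\psi_-.$$
Thus $\Theta_n(\gamma)=\chi+nw$. Membership of $\mathcal C(\gamma)$ implies the following property.

**(P)** For each feeder there is a unit complex number $\omega$ such that $\arg(c_e/\omega)\in[\psi_-,\chi]$ for its lines and $\arg(u_l\omega)\in[-2\gamma,0]$ for its terminals. On a line $e$ between two oscillators, $\operatorname{Re}(u_lc_e)>0$ at both ends $l$.

In particular, $|\arg(u_lc_e)|\le\chi$ for any terminal and any line of the same feeder. By Lemma 1 in Appendix E,
$$(J\xi)_l=\operatorname{Re}\big(u_l(L_c\zeta)_l\big),\tag{5}$$
where $\zeta$ is the *harmonic extension* of $\xi\in\mathbb R^{\mathcal O}$, defined by $\zeta=\xi$ on $\mathcal O$ and $L_c\zeta=0$ on $\mathcal Q$.

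For a line $e$ oriented from $i$ to $k$, write $\nabla_ex=x_i-x_k$ and $\langle x\rangle_e=(x_i+x_k)/2$. Then $\nabla_e(xx')=\langle x\rangle_e\nabla_ex'+\langle x'\rangle_e\nabla_ex$.

Condition (4) gives $\Theta_0(\gamma)<\pi/2$. Hence $\lambda>0$ by Theorem 2(b), whose proof does not use Theorem 1. We show that
$$\mathcal D(\xi):=\sum_l\lambda_l\xi_l(J\xi)_l>0\quad\text{for all nonconstant }\xi.\tag{6}$$

*Step 1: an energy identity.* Let $p$ be the harmonic extension of the complex values $p_l=\lambda_lu_l$. By (5) and the symmetry of $L_c$,
$$0=\lambda^\top J\xi=\operatorname{Re}(p^\top L_c\zeta)=\sum_l\xi_l\operatorname{Re}(L_cp)_l$$
for every real $\xi$. So $\operatorname{Re}L_cp=0$ at every bus.

Write $c_e\nabla_ep=g_e+\mathbf js_e$. The flow $g$ is conserved at every bus, so it vanishes on bridges. Since $r=0$, it vanishes on all feeder lines. The flow $s$ is conserved at load buses, so in each feeder
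$$\sum_es_e\nabla_ex=0\quad\text{whenever $x$ vanishes at the terminals.}\tag{7}$$

Write $\zeta=\xi+\mathbf j\rho$ on all of $\mathcal V$, so that $\rho=0$ on $\mathcal O$. Let $\beta_e=\operatorname{Re}(c_e\langle p\rangle_e)$. Then
$$\begin{aligned}\mathcal D&=\operatorname{Re}\sum_ec_e\,\nabla_e\zeta\,\nabla_e(p\bar\zeta)\\&=\sum_e\Big[\beta_e|\nabla_e\zeta|^2+\tfrac12g_e\nabla_e|\zeta|^2+s_e\big(\langle\rho\rangle_e\nabla_e\xi-\langle\xi\rangle_e\nabla_e\rho\big)\Big].\end{aligned}$$
The terms in $g$ sum to zero. Applying (7) to $x=\xi\rho$ gives
$$\mathcal D=\sum_e\Big[\beta_e|\nabla_e\zeta|^2+2s_e\langle\rho\rangle_e\nabla_e\xi\Big].\tag{8}$$
A line between two oscillators contributes $\beta_e(\nabla_e\xi)^2$, and $\beta_e>0$ by (P).

*Step 2: the phase of $p$.* Fix a feeder. Replacing $c,p$ by $c/\omega,\ p\omega$ in it, we may assume $\omega=1$. Let $\alpha_e=\arg c_e$.

For $\vartheta$ in a small neighbourhood of $[-2\gamma,0]$, the function $\eta=\operatorname{Im}(e^{-\mathbf j\vartheta}p)$ satisfies
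$$\nabla_e\eta=s_e\cos(\alpha_e+\vartheta)/|c_e|,$$
because $g_e=0$. The cosine is positive and $s$ is conserved at load buses. Hence, at each load bus, $\eta$ is a positively weighted average of its neighbouring values.

For small $\varepsilon>0$, the function $\eta$ is positive at the terminals if $\vartheta=-2\gamma-\varepsilon$, and negative there if $\vartheta=\varepsilon$. By the maximum principle, the same signs hold throughout the feeder. Letting $\varepsilon\to0$, we obtain
$$p_i\ne0,\qquad\phi_i:=\arg p_i\in[-2\gamma,0].$$
It follows that $\beta_e=\operatorname{Re}(c_ep_i)=\operatorname{Re}(c_ep_k)>0$ for $e=ik$, and that
$$\sigma_e:=s_e/\beta_e=\tan(\alpha_e+\phi_i)-\tan(\alpha_e+\phi_k).\tag{9}$$

*Step 3: a Hardy inequality.* We use a discrete form of the classical Riccati substitution. Let
$$\Gamma(\phi)=\max_{0\le\alpha\le\chi}\sec^2(\alpha+\phi).$$
We claim that $\int_{-2\gamma}^0\Gamma<\pi$. If $\psi_+\ge\pi/6$, then $2\gamma\le\psi_+$, and the integral equals $\tan\chi-\tan\psi_+<\pi$. If $\psi_+<\pi/6$, then $\chi<\pi/3$, so $\Gamma<4$ on an interval of length at most $\pi/4$. This proves the claim.

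Thus $\Gamma$ has a primitive $U:[-2\gamma,0]\to(-\pi/2,\pi/2)$. Put $x_i=U(\phi_i)$, and orient each line $e=ik$ so that $\phi_i\ge\phi_k$. By (9),
$$0\le\nu_e:=2\arctan(\sigma_e/2)\le\sigma_e\le x_i-x_k<\pi.$$

Add to the feeder's part of (8) the sum $\sum_es_e\nabla_e(\rho^2\tan x)$, which is zero by (7). The contribution of line $e$ becomes
$$\beta_e\big(\nabla_e\xi+\sigma_e\langle\rho\rangle_e\big)^2+\beta_e\Big(1+\frac{\sigma_e^2}4\Big)\big(a_e\rho_i^2-2\rho_i\rho_k+a'_e\rho_k^2\big),\tag{10}$$
where
$$a_e=\frac{\cos(x_i-\nu_e)}{\cos x_i},\qquad a_e'=\frac{\cos(x_k+\nu_e)}{\cos x_k}.$$
Both numbers are positive, since $x_i-\nu_e$ and $x_k+\nu_e$ lie in $[x_k,x_i]$. Moreover,
$$2\cos x_i\cos x_k\,(a_ea_e'-1)=\cos(x_i-x_k-2\nu_e)-\cos(x_i-x_k)\ge0.$$
So (10) is nonnegative.

If $\mathcal D=0$, then (10) vanishes on every feeder line, and $\rho_i=0$ holds exactly when $\rho_k=0$. Since $\rho$ vanishes at the terminals, it vanishes everywhere. Then $\nabla_e\xi=0$ on every line, which proves (6).

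*Step 4: stability.* The hyperplane $\sum_l\lambda_l\xi_l/\kappa_l=0$ is invariant under $\dot\xi=-KJ\xi$ and complementary to $\mathbf 1$. By (6), the function $\sum_l\lambda_l\xi_l^2/\kappa_l$ is a strict Lyapunov function on it. Hence (2), taken modulo rotations, has a Hurwitz linearization and is locally exponentially stable. In particular $\dot\delta-\Omega\mathbf 1$ decays exponentially, so $\delta(t)-\Omega t\mathbf 1$ converges. ∎

## Appendix B: Proof of Theorem 2

Since $w\le\chi$, we have $(n+1)w<\pi/2$. Lemma 2 in Appendix F therefore applies whenever its parameter $d$ is at most $n+1$.

**Part (a).** Apply Lemma 2 to each feeder, with $T$ the set of all its lines to oscillators. Then $d-1$ is the branching number. A line $e$ from oscillator $l$ to load bus $k$ contributes to (5) the sum
$$\sum_{f\in T\setminus\{e\}}\operatorname{Re}(u_lc_eh_{kf})\,(\xi_l-\xi_{m(f)}).$$
Its coefficients are positive by Lemma 2(ii). Lines between oscillators contribute positive weights by (P).

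Thus $J$ is the Laplacian of a strongly connected digraph with positive weights. The directed matrix-tree theorem [10] gives $\lambda>0$, so zero is a simple eigenvalue of $KJ$ by (3). By Gershgorin's theorem, the other eigenvalues have positive real parts. Stability follows as at the end of Appendix A.

**Part (b).** Fix $o\in\mathcal O$. We prove $\lambda_o>0$ by induction over a class of networks in which lines at oscillators may act in one direction only.

Regard each line as two opposite arcs. A *pattern* is a set $\mathcal A$ of arcs that contains both arcs of every line between two load buses, and no arc leaving $o$. It is *rooted* if every bus can reach $o$ along its arcs. For $\zeta$ real on $\mathcal O$ with $\zeta_o=0$, put
$$I_i=\sum_{(e:\,i\to k)\in\mathcal A}c_e(\zeta_i-\zeta_k).$$
Let $D(\mathcal A)$ be the determinant of the real-linear map
$$\zeta\longmapsto\Big(\big(\operatorname{Re}(u_lI_l)\big)_{l\ne o},\ (I_k)_{k\in\mathcal Q}\Big)$$
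from $\mathbb R^{\mathcal O\setminus\{o\}}\times\mathbb C^{\mathcal Q}$ to itself.

The pattern of all arcs not leaving $o$ is rooted. By (5) and a Schur complement, its determinant is $|\det(L_c)_{\mathcal Q\mathcal Q}|^2\lambda_o$. It therefore suffices to prove the following.

*Claim.* On any connected graph with $r\le n$ and data $c,u$ satisfying (P), rooted patterns have $D>0$ and all other patterns have $D=0$.

Suppose first that $\mathcal A$ is not rooted. No arc leaves the nonempty set $Z$ of buses that cannot reach $o$. The outputs indexed by $Z$ depend only on $\zeta_Z$, and they vanish for $\zeta_Z=\mathbf 1$. So the map is block triangular with a singular block, and $D=0$.

Now let $\mathcal A$ be rooted, and choose in it a spanning tree $\mathcal T$ directed towards $o$. We use induction on the number of feeder lines with both arcs in $\mathcal A$. Case 1 includes the base of the induction.

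*Case 1: no line between an oscillator and a load bus has both arcs in $\mathcal A$.* Let $S$ be the set of load buses of a feeder, and let $T$ be the set of lines that carry an arc of $\mathcal A$ from $S$ to an oscillator. It is nonempty because $\mathcal A$ is rooted.

Among the lines inside $S$ or in $T$, the tree $\mathcal T$ uses exactly $|S|$, one leaving each bus of $S$. Indeed, the reverse arcs of the lines in $T$ are absent. The remaining $d$ of these lines can be removed without disconnecting the graph, so $d\le n$.

Eliminate $\zeta_S$ using Lemma 2. This extracts the factor $|\det A|^2>0$ from $D$. An arc $e:l\to k$ from an oscillator into $S$ now contributes
$$\sum_{f\in T}\operatorname{Re}(u_lc_eh_{kf})\,(\zeta_l-\zeta_{m(f)})$$
to output $l$. These coefficients are positive, because Lemma 2(i) gives
$$|\arg(u_lc_eh_{kf})|\le\chi+nw<\pi/2.$$
After all feeders are eliminated, what remains is a digraph Laplacian with positive weights, with row and column $o$ deleted. Every oscillator reaches $o$ in this digraph. The determinant is therefore positive by the directed matrix-tree theorem.

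*Case 2: a line $e$ between $l\in\mathcal O$ and $k\in\mathcal Q$ has both arcs in $\mathcal A$.* Then $l\ne o$. Define three patterns.

- $\mathcal A_1$ is obtained by deleting the arc $e:l\to k$.
- $\mathcal A_2$ is obtained by deleting the arc $e:k\to l$ and all arcs leaving $l$ except $e:l\to k$.
- $\mathcal A_3$ is obtained by deleting all arcs leaving $l$, contracting $e$, and discarding self-loops. The merged bus is an oscillator with the value $u_l$, and it keeps the remaining outgoing arcs of $k$.

We show that
$$D(\mathcal A)=D(\mathcal A_1)+D(\mathcal A_2)+|c_e|^2D(\mathcal A_3).\tag{11}$$
Multiplying output $k$ by the unit number $u_l$ does not change the determinant. Write
$$X=u_lc_e(\zeta_k-\zeta_l)=X_1+\mathbf jX_2,\qquad u_lI_k-X=R_1+\mathbf jR_2.$$
Let $[\cdot,\cdot,\cdot]$ denote the determinant as a function of the row of $l$ and the two rows of $k$. By multilinearity and row operations,
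$$\begin{aligned}D(\mathcal A)&=D(\mathcal A_1)+[-X_1,\ X_1+R_1,\ X_2+R_2]\\&=D(\mathcal A_1)+[-X_1,R_1,R_2]+[R_1,X_1,X_2].\end{aligned}$$
The middle term is $D(\mathcal A_2)$. In the last term, use $\zeta_k-\zeta_l$ as a variable in place of $\zeta_k$. The rows $X_1,X_2$ depend on this variable alone and have determinant $|c_e|^2$. The complementary block is the system with $\zeta_k=\zeta_l$ and with $R_1$ as row $l$, whose determinant is $D(\mathcal A_3)$. This proves (11).

Contraction does not increase $r$, since a set of lines whose removal leaves the contracted graph connected also leaves the original graph connected. It preserves (P) as well. Each new feeder takes its lines and its values $u$ from a single old feeder. Each new line between oscillators belonged to the feeder of $k$, so $|\arg(uc)|\le\chi<\pi/2$ at both ends.

All three patterns have fewer feeder lines with both arcs. By induction, the three terms in (11) are nonnegative. Finally, $\mathcal T$ is contained in $\mathcal A_2$ if it uses the arc $e:l\to k$, and in $\mathcal A_1$ otherwise. So at least one term is positive, which proves the claim.

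The assertions about eigenvalues follow from (3). ∎

## Appendix C: Proof of Theorem 3

If $\Theta_n(0)>\pi/2$, replace $n$ by the least integer with this property and put $\gamma'=0$. In this case $n\geq1$. Otherwise, choose $\gamma'\in(0,\gamma]$ with $\Theta_n(\gamma')$ slightly above $\pi/2$. In both cases
$$\pi/2<\Theta_n(\gamma')<\pi.$$
All voltages below have magnitude one, and we take $\varpi=P$.

*Step 1: a negative coupling.* Take oscillators $a,b,z$ at phase zero, omitting $a$ if $n=0$. Join $b$ to $z$ by a path through load buses $q_1,\dots,q_n$, and join each $q_i$ to $a$ by a spoke. Suppose that the weights $c_e$ are
$$c=e^{\mathbf j(\psi_++2\gamma')}\ \text{ on the path},\qquad He^{\mathbf j\psi_-}\ \text{ on the spokes}.$$
The load-bus block $A$ of $L_c$ is tridiagonal, so the reduced weight between $b$ and $z$ is
$$\frac{c^{n+1}}{\det A}=H^{-n}e^{\mathbf j\Theta_n(\gamma')}(1+o(1))\qquad(H\to\infty).$$
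Fix $H$ so that its real part is negative.

If $\gamma'=0$, these weights are realized by unloaded buses at phase zero. If $\gamma'>0$, put the $q_i$ at phase $\gamma'$. Insert a load bus at phase $\gamma'$ next to each of $b$ and $z$, and insert one at phase zero on each spoke next to $q_i$. Join each inserted bus to the bus it is placed next to by a line with $y_e=H_1e^{\mathbf j\psi_+}$. The original lines, with loss angle $\psi_+$ on the path and $\psi_-$ on the spokes, now have the required weights. The added lines are in series with them, so the real part stays negative for large $H_1$. Choose the shunts $y_k=-(L_yv)_k/v_k$ to satisfy (1).

In either case the branching number is $n$, and Lemma 1 applies because $\psi_++2\gamma'<\pi$. All terminals have $u=1$. The feeder therefore contributes to $J$ a symmetric Laplacian with real weights $W_{lm}$, where $W_{bz}<0$. If $n=0$, then $\lambda_z=W_{bz}<0$ and we go to Step 3.

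*Step 2: a biased path.* Choose $0<2t<\min\{\gamma,\pi/2-\psi_+\}$. Join $a$ to $b$ by a path of oscillators with $3M$ lines, each with $y_e=H_2e^{\mathbf j\psi_+}$, and with phases
$$0,\ t,\ 2t,\ 0,\ t,\ 2t,\ \dots,\ 0.$$
The graph now has $n$ independent cycles. The new path has Jacobian $H_2J_0$, where $J_0$ is a Laplacian with positive weights. Write $\operatorname{adj}J_0=\mathbf 1\mu^\top$, so that $\mu>0$.

The left null vector on a path obeys detailed balance, as in [11]. Thus a phase step $x$ multiplies $\mu$ by $e^{-\Phi(x)}$, where
$$\Phi(x)=\log\frac{\cos(\psi_+-x)}{\cos(\psi_++x)}=2\operatorname{artanh}(\tan\psi_+\tan x).$$
This function is odd, and strictly convex on $[0,2t]$. Hence
$$\mu_b/\mu_a=e^{M(\Phi(2t)-2\Phi(t))}\longrightarrow\infty\qquad(M\to\infty).$$
Fix $M$ so that $\mu_aW_{az}+\mu_bW_{bz}<0$.

Let $E$ be the feeder's contribution to $J$, with row and column $z$ deleted. Then
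$$\lambda_z=\det(H_2J_0+E)=H_2^{3M}\mu^\top E\mathbf 1+O(H_2^{3M-1}).$$
Since $\mu^\top E\mathbf 1=\mu_aW_{az}+\mu_bW_{bz}$, we have $\lambda_z<0$ for large $H_2$.

*Step 3: equal gains.* Attach to $z$ a pendant path of oscillators at phase zero, with $B_e=1$ and loss angle $\psi_+$. Eliminating this path from its free end shows that the old minors $\lambda_l$ do not change. The equation $\lambda^\top J=0$ shows that each new minor equals $\lambda_z$. A long enough path therefore gives $\sum_l\lambda_l<0$.

By (3), $\det(sI+J)$ is negative for small $s>0$. It is positive for large $s$, so $-J$ has a positive real eigenvalue. ∎

## Appendix D: Proof of Proposition 1

We use the midpoint property of quadratic maps, which is familiar from load-flow analysis [12]. Let $v,v'$ be two such states, with frequencies $\Omega,\Omega'$. Rotate them so that all phases lie in $[0,\gamma]$. Then $\hat v=(v+v')/2$ is an operating point in $\mathcal C(\gamma)$. By Theorem 2, its Jacobian $\hat J$ has rank $N-1$ and a positive left null vector $\hat\lambda$.

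Write $v-v'=\mathbf j\hat v\zeta$. At each oscillator, $\zeta_l=2\tan((\delta_l-\delta_l')/2)$ is real. Since $P$ is quadratic in the voltages and $v-v'$ satisfies (1),
$$\hat J\zeta_{\mathcal O}=P(v)-P(v')=(\Omega'-\Omega)K^{-1}\mathbf 1.$$
Multiplying by $\hat\lambda^\top$ gives $\Omega=\Omega'$, so $\zeta_{\mathcal O}$ is constant. The oscillator voltages thus differ by a common rotation, and they determine the load voltages. ∎

## Appendix E: Lemma 1 and its proof

The following identity is the ground-state transform for weighted Laplacians, applied to the complex voltage. It removes the shunts from the problem.

**Lemma 1.** Let $v$ be an operating point. Suppose that, in each feeder, the arguments of the $c_e$ lie in an interval of length less than $\pi$. Then $(L_c)_{\mathcal Q\mathcal Q}$ is invertible, (1) determines the load voltages, and (5) holds.

*Proof.* After a rotation in each feeder, its weights have positive real parts. The corresponding block of $(L_c)_{\mathcal Q\mathcal Q}$ then has a positive definite Hermitian part, so it is invertible.

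For any $\zeta\in\mathbb C^{\mathcal V}$,
$$v_i\big(L_y(v\zeta)\big)_i=\zeta_iv_i(L_yv)_i+(L_c\zeta)_i.\tag{12}$$
Hence $v\zeta$ satisfies (1) exactly when $L_c\zeta=0$ on $\mathcal Q$. This gives unique solvability. It also shows that a phase variation $\xi$ produces the voltage variation $\mathbf jv\zeta$, with $\zeta$ the harmonic extension of $\xi$. By (12), the resulting variation of $P_l$ is
$$\operatorname{Im}\Big(-\mathbf j\xi_l\bar v_l(L_yv)_l+\mathbf j\bar v_l\big(L_y(v\zeta)\big)_l\Big)=\operatorname{Re}\big(u_l(L_c\zeta)_l\big).\qquad∎$$

## Appendix F: Lemma 2 and its proof

Let $S$ be the set of load buses of a feeder satisfying (P). Let $T$ be a nonempty set of lines from $S$ to oscillators, and let $m(f)$ be the oscillator end of $f\in T$. Keep only the lines inside $S$ and those in $T$, and let their number be $|S|+d$. Let $A$ be the $S\times S$ block of the Laplacian of these lines.

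**Lemma 2.** If $dw<\pi$, then $A$ is invertible, and the harmonic extension for these lines is
$$\zeta_k=\sum_{f\in T}h_{kf}\,\zeta_{m(f)},\qquad\sum_{f\in T}h_{kf}=1,\qquad h_{kf}\ne0.$$
Moreover:

(i) $|\arg h_{kf}|\le dw$.

(ii) If $e\in T\setminus\{f\}$ joins oscillator $l$ to $k$, then $|\arg(u_lc_eh_{kf})|\le\chi+(d-1)w$.

*Proof.* We may assume $\omega=1$. Invertibility follows as in Lemma 1. If $f$ meets $S$ at $k'$, then $h_{kf}=(A^{-1})_{kk'}c_f$. These numbers sum to one because constants are harmonic.

Identify all oscillator ends with a single ground vertex, and weight each forest by the product of its $c_e$. By the all-minors matrix-tree theorem [10], $\det A$ is the total weight of the spanning trees. Likewise, $(\det A)(A^{-1})_{kk'}$ is the total weight of the spanning forests with two components, one containing $k,k'$ and the other the ground. Adding $f$ to such a forest gives a spanning tree in which the path from $k$ to the ground ends with $f$. Thus $h_{kf}$ is the total weight of these trees divided by that of all spanning trees. Both families are nonempty, since $S$ is connected.

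Divide both sums by the product of all the line weights. Each tree omits $d$ lines, so each term becomes a product of $d$ reciprocal weights, with argument in $[-d\chi,-d\psi_-]$. This sector has opening $dw<\pi$. Both sums are therefore nonzero and lie in it, which proves (i).

In (ii), every tree in the numerator omits $e$. After multiplication by $c_e$, each of its terms is a product of only $d-1$ reciprocal weights. Therefore
$$\arg(c_eh_{kf})\in\big[\psi_--(d-1)w,\ \chi+(d-1)w\big].$$
Adding $\arg u_l\in[-2\gamma,0]$ gives (ii). ∎

## References

[1] Y. Ojo, K. Laib and I. Lestas, "On the synchronization of the Kuramoto-type model of oscillators with lossy couplings," arXiv:2212.09634, 2022.

[2] F. Dörfler and F. Bullo, "Synchronization and transient stability in power networks and nonuniform Kuramoto oscillators," *SIAM J. Control Optim.*, vol. 50, 2012.

[3] J. W. Simpson-Porco, F. Dörfler and F. Bullo, "Synchronization and power sharing for droop-controlled inverters in islanded microgrids," *Automatica*, vol. 49, 2013.

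[4] F. Dörfler and F. Bullo, "Kron reduction of graphs with applications to electrical networks," *IEEE Trans. Circuits Syst. I*, vol. 60, 2013.

[5] G. B. Ermentrout, "Stable periodic solutions to discrete and continuum arrays of weakly coupled nonlinear oscillators," *SIAM J. Appl. Math.*, vol. 52, 1992.

[6] A. Al Maruf et al., "Small-signal stability analysis for droop-controlled inverter-based microgrids with losses and filtering," arXiv:1907.02187, 2019.

[7] R. Delabays, S. Jafarpour and F. Bullo, "Multistability and anomalies in oscillator models of lossy power grids," arXiv:2202.02439, 2022.

[8] J. Niehues, R. Delabays, A. Büttner and F. Hellmann, "Small-signal stability of power systems with voltage droop," arXiv:2411.10832, 2024.

[9] A. Gholami and X. A. Sun, "Stability of multi-microgrids: New certificates, distributed control, and Braess's paradox," arXiv:2103.15308, 2021.

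[10] S. Chaiken, "A combinatorial proof of the all minors matrix tree theorem," *SIAM J. Algebraic Discrete Methods*, vol. 3, 1982.

[11] F. P. Maiale, "Predicting phase memory and slow relaxation in synchronized networks," arXiv:2611.41024, 2026.

[12] Y. V. Makarov, D. J. Hill and I. A. Hiskens, "Properties of quadratic equations and their application to power system analysis," *Int. J. Electr. Power Energy Syst.*, vol. 22, 2000.
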